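# Minimax-Optimal Adaptation to Unknown Scale in Structured Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Dai and Huang (2022) showed that a sign condition, truncated non-negativity, lets a multi-armed bandit algorithm attain optimal regret without knowing the bound $\sigma^\alpha$ on the $\alpha$-th moments of the losses. We determine the cost of not knowing $\sigma$ when the mean losses belong to an arbitrary convex class. We introduce a one-sided modulus $W$ of the class and an algorithm, `AdaBet`, with adversarial regret $\tilde{\mathcal O}(\sigma W)$. If the sign condition is imposed on all arms, or on any fixed subset, a matching lower bound holds already in stochastic environments.

The characterization yields explicit rates. With the condition on all arms, adaptation is free for every class closed under pointwise minima. For $s$-smooth losses on $[0,1]^d$ with finite variance, it is free exactly when $1/s+1/d\ge1/4$. With the condition on the best arm only, the minimax regret of finite-variance $K$-armed linear bandits is $\tilde\Theta(\sigma\min\{K^{1/4}\sqrt T,\,T^{2/3}\})$ in every fixed dimension $d\ge2$.

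## 1. Introduction

We study bandit problems whose losses are heavy-tailed and whose mean losses have a known structure, such as linearity or smoothness. In each of $T$ rounds an agent pulls one arm and observes its loss. The $\alpha$-th moments of the losses, $1<\alpha\le2$, are at most $\sigma^\alpha$, and the agent is not told $\sigma$.

For $K$ unrelated arms, the `AdaTINF` algorithm of Huang et al. (2022) has regret $\mathcal O(\sigma K^{1-1/\alpha}T^{1/\alpha}+\sqrt{KT})$ without knowing $\alpha$ or $\sigma$. It assumes that the best arm is *truncated non-negative*, so that discarding large observations can only lower its estimated loss. An assumption of this kind is necessary (Genalti et al., 2024).

Structure changes the problem. An agent that exploits structure infers the loss of one arm from the losses of others, often with negative weights. An underestimate at an observed arm then becomes an overestimate at the arm of interest. Zhao et al. (2025) identify this obstacle for linear bandits, and their algorithms use $\sigma$. We show that the obstacle is real for some structures and absent for others, and that one quantity measures it for every convex class.

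**Table 1.** Regret divided by $\sigma$ for $\alpha=2$, up to logarithmic factors. The last five rows pair an adversarial upper bound with a matching stochastic lower bound, up to an additive $\sqrt T$.

| Result | Mean losses | Sign condition | Knows $\sigma$ | Rate |
|---|---|---|---|---|
| Huang et al. (2022) | unstructured | best arm | no | $\sqrt{KT}$ |
| Genalti & Metelli (2026) | unstructured, stochastic | none | no | $K^{1/3}T^{2/3}$ |
| Zhao et al. (2025) | linear | none | yes | $\sqrt{dT}$ |
| **Theorems 4.1, 4.2** | any convex class | any fixed set of arms | no | $W$ |
| **Theorem 7.1** | closed under minima | all arms | no | the known-$\sigma$ rate |
| **Theorem 7.2** | affine, fixed $d\ge2$ | best arm | no | $\min\{K^{1/4}\sqrt T,T^{2/3}\}$ |
| **Theorem 7.3** | $s$-smooth on $[0,1]^d$ | all arms | no | $T^{\frac{s+d}{2s+d}}+T^{\frac{d(2s+d)}{d^2+3sd+4s}}$ |
| **Theorem 7.3** | $s$-smooth on $[0,1]^d$ | best arm | no | $T^{\frac{2s+d}{3s+d}}$ |

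### 1.1 Our Contributions

**General classes.** We characterize the optimal regret for unknown $\sigma$ by a modulus $W$ that involves only mean functions. The bounds differ by logarithms of $K$ and $T$ and by an additive $T^{1/\alpha}$, which is the rate for two arms. No factor depends on the dimension of the class.

**Specific classes.** We evaluate the modulus for min-closed, linear and Hölder classes, for every $\alpha$. For Hölder classes the answer has a phase transition. Beyond the boundary $1/s+1/d=1/4$ (for $\alpha=2$), not knowing $\sigma$ costs a power of $T$ even when every loss is non-negative.

**The role of $\alpha$.** Our optimal rates use $\alpha$ as an input. This cannot be avoided: already for Lipschitz losses on $[0,1]$, no algorithm is optimal both at exponent $2$ and at a smaller one (Proposition 7.4). Run with input $2$, `AdaBet` needs neither tail parameter and has a guarantee at every exponent.

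### 1.2 Related Work

**Unknown tails.** Bubeck et al. (2013) introduced heavy-tailed bandits. Following Huang et al. (2022), Genalti et al. (2024) and Chen et al. (2025) gave parameter-free algorithms with gap-dependent guarantees under the sign condition. Genalti and Metelli (2026) found the price of adaptation without it, building on Hadiji and Stoltz (2023). Do and Nguyen (2026) characterized the laws of the best arm that permit adaptation. All of these works treat unstructured arms. Our lower bound borrows their device of hiding part of a mean in a rare event.

**Structured losses.** Heavy tails have been studied for linear bandits (Shao et al., 2018; Tajdini et al., 2025; Zhao et al., 2025) and Lipschitz bandits (Lu et al., 2019), with known tail parameters. Liu et al. (2021) treat Hölder classes with light tails.

**General complexity measures.** Our modulus is a one-sided, multi-scale relative of the constrained decision-estimation coefficient (Foster et al., 2023) and of the between-class modulus of Cai and Low (2004). `AdaBet` is a form of exploration by optimization (Lattimore and György, 2021). The passage to Hellinger distance in Lemma 5.3 follows Foster et al. (2022), and Chen and Rakhlin (2025) apply this method to families of convex hypotheses. We add a sequential test of the current scale. In the dual problem, that test supplies a reference model at the smallest scale not yet refuted.

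## 2. Notations

Throughout, $T\ge2$ and
$$\rho=1-1/\alpha\in(0,\tfrac12],\qquad \beta=1/\rho,\qquad L=\lceil\log_2T\rceil .$$
For a distribution $p$ on arms and a function $\delta$, let $\langle p,\delta\rangle$ be the mean of $\delta$ under $p$. Let $\|\delta\|_p=\langle p,|\delta|^\beta\rangle^{\rho}$ and $\delta_-=\max\{-\delta,0\}$. Note that $\langle p,|\delta|\rangle\le\|\delta\|_p$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 3. Problem Setting

Let $X$ be a set of $K\ge2$ arms. Let $F\subseteq[0,1]^X$ be a known convex class containing the constant functions $0$ and $1$. Then $\sigma F$ increases with $\sigma$, and $\sigma F+a\subseteq(\sigma+a)F$ for constants $a\ge0$.

An *environment* fixes laws $\nu_{t,x}$ with means $f_t(x)$ in advance. It is *stochastic* if the laws do not depend on $t$. In round $t$ the agent pulls $x_t$ and observes a fresh draw $\ell_t\sim\nu_{t,x_t}$. Its pseudo-regret is
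$$\mathcal R_T=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big),\qquad x^*\in\arg\min_x\sum_tf_t(x).$$

**Assumption 3.1 (Structured heavy-tailed losses).** The environment has *scale $\sigma$ at exponent $\alpha$*. That is, $f_t\in\sigma F$ and $\mathbb E_{\nu_{t,x}}|\ell|^\alpha\le\sigma^\alpha$ for all $t$ and $x$.

**Remark.** For shape constraints such as affine, convex or monotone means, $f_t\in\sigma F$ only says that $f_t$ is non-negative and has that shape. For a smoothness class, $\sigma$ bounds both the moments and the smoothness norm, and the agent knows neither.

**Definition 3.2 (Huang et al., 2022).** A law is *truncated non-negative* if $\mathbb E[\ell\,\mathbf 1[|\ell|>\tau]]\ge0$ for every $\tau\ge0$.

**Assumption 3.3 (Sign pattern).** A family $S=(S_x)_{x\in X}$ of subsets of $X$ is given. For some optimal arm $x^*$, all laws $\nu_{t,y}$ with $y\in S_{x^*}$ are truncated non-negative.

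We name three patterns: **all** ($S_x=X$), **best** ($S_x=\{x\}$) and **none** ($S_x=\varnothing$). The pattern **best** is the assumption of Huang et al. Non-negative losses satisfy every pattern.

Let $B^{\rm adv}$ be the infimum of the numbers $B$ for which a single algorithm ensures $\mathcal R_T\le\sigma B$ for all $\sigma>0$ and all environments satisfying Assumptions 3.1 and 3.3. Define $B^{\rm sto}\le B^{\rm adv}$ in the same way over stochastic environments. As a benchmark, let $B^\circ$ be the minimax regret over stochastic environments with non-negative losses and *known* scale $1$.

**Definition 3.4 (One-sided modulus).** Let $g\in F$, let $p$ be a distribution on $X$, and let $n>0$. A triple $(f,\sigma,x)$ with $\sigma\ge1$, $f\in\sigma F$ and $x\in X$ is *$n$-hidden from $(g,p)$* if $\delta=f-g$ satisfies
$$\|\delta\|_p\le\sigma n^{-\rho}\qquad\text{and}\qquad\|\delta_-\mathbf 1_{S_x}\|_p\le n^{-\rho}.$$
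The modulus is
$$W=T^{1/\alpha}+T\,\sup_{g\in F}\ \inf_p\ \sup_{(f,\sigma,x)\ T\text{-hidden from }(g,p)}\frac{\langle p,f\rangle-f(x)}{\sigma}.$$
Let $W^\circ$ be the same quantity with only the triples that have $\sigma=1$. It does not depend on $S$.

The two constraints describe what can escape $n$ observations that appear to have scale $1$. Rare events of scale $\sigma$ can move a mean by $\sigma n^{-\rho}$. At a truncated non-negative arm they cannot lower it, so a decrease must hide in the visible noise.

## 4. Adaptive Algorithm: `AdaBet`

The algorithm keeps a guess $\lambda$ of the scale and bets against it. Each hypothesis about the best arm and the true scale has its own account. The bets are chosen so that regret under a hypothesis makes its account grow, while the total wealth is a supermartingale if $\lambda$ is large enough.

**Model classes.** Let $U=T^{1/\alpha}$. Let $\mathcal M(\sigma)$ be the set of families $\nu=(\nu_y)_{y\in X}$ whose mean function $f_\nu$ lies in $\sigma F$ and whose laws all satisfy
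$$\mathbb E\Big[\frac{|\ell|}{\sigma}\min\Big\{\frac{|\ell|}{\sigma},U\Big\}^{\alpha-1}\Big]\le1.\tag{1}$$
Let $\mathcal M_x(\sigma)$ consist of those members that are truncated non-negative on $S_x$. Both sets are convex and increase with $\sigma$.

**Symbols.** For a real $v$, let $j$ be the least integer $j\ge0$ with $|v|\le2^j$. If $j>L$, the *symbol* of $v$ is $\infty$. Otherwise it is $(j,\xi)$, where $\xi=\operatorname{sign}(v)$ with probability $|v|/2^j$ and $\xi=0$ otherwise. We write $\mathbb E_{p,\nu}$ for the expectation over $y\sim p$, $\ell\sim\nu_y$ and the symbol $z$ of $\ell/\lambda$.

**Bets.** Let $\Theta=X\times\{0,\dots,3L\}$ and $\Gamma=528W$. Given a distribution $q$ on $\Theta$, we seek a distribution $p$ on $X$ and numbers $b_\theta(y,z)\in[-\frac12,\frac12]$ such that
$$\mathbb E_{p,\nu}\sum_\theta q_\theta b_\theta\le0\qquad\text{for all }\nu\in\mathcal M(\lambda),\tag{2}$$
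$$\frac{\langle p,f_\nu\rangle-f_\nu(x)}{2^k\lambda\,\Gamma}\le\frac LT+\mathbb E_{p,\nu}\big[b_\theta-b_\theta^2\big]\qquad\text{for all }\theta=(x,k),\ \nu\in\mathcal M_x(2^k\lambda).\tag{3}$$
Lemma 5.3 shows that a solution exists. By rescaling, the solution set does not depend on $\lambda$, so we fix one solution for each $q$.

> **Algorithm 1: Adaptive Betting (`AdaBet`)**
>
> **Input:** $F$, $S$, $\alpha$, $T$.
>
> Set $\lambda\leftarrow0$ and $V_\theta\leftarrow1/|\Theta|$ for all $\theta$. For $t=1,\dots,T$:
>
> 1. If $\lambda=0$, pull any arm, observe $\ell_t$, and go to step 4.
> 2. Let $q=V/\sum_\theta V_\theta$ and take $(p,b)$ satisfying (2) and (3). Pull $x_t\sim p$ and observe $\ell_t$.
> 3. Draw the symbol $z_t$ of $\ell_t/\lambda$. Set $V_\theta\leftarrow V_\theta\,(1+b_\theta(x_t,z_t))$ for all $\theta$.
> 4. If $\sum_\theta V_\theta>T$ or $|\ell_t|>\lambda T^2$, start a new epoch: set $\lambda\leftarrow\max\{2\lambda,|\ell_t|/T^2\}$ and $V_\theta\leftarrow1/|\Theta|$ for all $\theta$.

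**Theorem 4.1 (Performance of `AdaBet`).** Under Assumptions 3.1 and 3.3, for every $\sigma>0$,
$$\mathcal R_T\le C\sigma W\log T\,\log(KT).$$
If the environment instead has scale $\sigma$ at an unknown exponent $\alpha'\in(1,\alpha]$, the bound holds with an extra factor $T^{1/\alpha'-1/\alpha}$.

**Theorem 4.2 (Optimality).** If $S_x$ does not depend on $x$, then
$$\frac{cW}{\log T}-T^{1/\alpha}\ \le\ B^{\rm sto}\ \le\ B^{\rm adv}\ \le\ CW\log T\,\log(KT).$$
For known scale, $B^\circ\ge cW^\circ/\log T-T^{1/\alpha}$, and adversarial regret $C\sigma W^\circ\log(KT)$ is attainable without any sign condition.

## 5. Regret Analysis of `AdaBet`

We first show that two models with similar symbol laws have hidden mean functions. We then extend the guarantee in Definition 3.4 from $T$ samples to every smaller sample size. These two facts imply that the bets exist.

We use the following consequences of (1), valid for $0<\tau\le\sigma U$:
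$$\mathbb E\big[|\ell|\mathbf 1[|\ell|>\tau]\big]\le\sigma^\alpha\tau^{1-\alpha},\qquad\mathbb E\big[\ell^2\mathbf 1[|\ell|\le\tau]\big]\le\sigma^\alpha\tau^{2-\alpha}.\tag{4}$$

### 5.1 To Control the Shift of a Mean

**Lemma 5.1.** Let a law $\nu^0$ satisfy (1) with scale $1$, and let a law $\nu$ satisfy it with scale $\sigma\ge1$. Denote their means by $m^0,m$ and their symbol laws by $P^0,P$. Put
$$H=\sum_z\big(\sqrt{P(z)}-\sqrt{P^0(z)}\big)^2,\qquad u=\max\{H/2,1/T\}\le1.$$
Then $|m-m^0|\le22\sigma u^\rho$. If $\nu$ is truncated non-negative, then also $m^0-m\le9u^\rho$.

*Proof.* Let $\tau$ be the largest power of two not exceeding $u^{-1/\alpha}$, so that $1\le\tau\le U$. Let $a,a^0$ be the means of $\ell\mathbf 1[|\ell|\le\tau]$ under $\nu,\nu^0$. Define $\phi(j,\xi)=2^j\xi\,\mathbf 1[2^j\le\tau]$ and $\phi(\infty)=0$.

The means of $\phi$ under $P,P^0$ are $a,a^0$. By (4), $\mathbb E_{P^0}\phi^2\le1+2\tau^{2-\alpha}\le3\tau^{2-\alpha}$. Write
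$$P-P^0=2\sqrt{P^0}\,(\sqrt P-\sqrt{P^0})+(\sqrt P-\sqrt{P^0})^2.$$
The Cauchy–Schwarz inequality then gives
$$|a-a^0|\le2\sqrt{3H\tau^{2-\alpha}}+H\tau\le7u^\rho .$$
Also $|m^0-a^0|\le\tau^{1-\alpha}\le2u^\rho$. Truncated non-negativity gives $m\ge a$, which proves the second claim.

The symbol determines whether $|\ell|>\tau$. Hence
$$\nu(|\ell|>\tau)\le2\nu^0(|\ell|>\tau)+2H\le2\tau^{-\alpha}+4u\le12u.$$
With $\tau'=\sigma u^{-1/\alpha}\le\sigma U$, we obtain $|m-a|\le12u\tau'+\sigma^\alpha(\tau')^{1-\alpha}=13\sigma u^\rho$. Adding the three bounds proves the first claim. ∎

### 5.2 To Control All Sample Sizes at Once

**Lemma 5.2.** For every $g\in F$ there is a distribution $p$ such that, for all $n\in[1,T]$, every triple that is $n$-hidden from $(g,p)$ satisfies
$$\langle p,f\rangle-f(x)\le\frac{2LW}{T}+\frac{6\sigma W}{n}.$$
The same holds with $W^\circ$ if only triples with $\sigma=1$ are considered.

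*Proof.* Let $w=W/T$. It is at least $T^{-\rho}$, and it strictly exceeds the supremum in Definition 3.4. For $j=1,\dots,L$, choose $p_j$ so that every triple $T$-hidden from $(2^{-j}g,p_j)$ has $\langle p_j,f\rangle-f(x)\le\sigma w$. Let $p$ be the mixture of the $p_j$ with weights proportional to $2^{-j}$. These weights lie in $[2^{-j},2^{1-j}]$.

The triple $(2^{-j}g,1,\arg\min g)$ is hidden, so $\langle p_j,g\rangle-\min g\le2^jw$. Therefore
$$\langle p,g\rangle-\min g\le2Lw.\tag{5}$$

Now let $(f,\sigma,x)$ be $n$-hidden from $(g,p)$, and put $\delta=f-g$. Let $k\ge1$ be least with $2^k\ge T/n$. Then $k\le L$ and $2^k\le2T/n$. Since $\|\cdot\|_{p_k}\le2^{k\rho}\|\cdot\|_p$ and $1-\rho\ge\rho$,
$$\|2^{-k}\delta\|_{p_k}\le\sigma\,2^{-k(1-\rho)}n^{-\rho}\le\sigma T^{-\rho}.$$
Likewise $\|2^{-k}\delta_-\mathbf 1_{S_x}\|_{p_k}\le T^{-\rho}$. So $(2^{-k}f,\sigma,x)$ is $T$-hidden from $(2^{-k}g,p_k)$, and
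$$\min g-f(x)\le\langle p_k,f\rangle-f(x)+\|\delta\|_{p_k}\le2\cdot2^k\sigma w.$$
Finally, $\langle p,\delta\rangle\le\sigma n^{-\rho}\le2^k\sigma w$. Add these two bounds to (5). The argument never changes $\sigma$, so it also applies to $W^\circ$. ∎

### 5.3 Existence of the Bets

**Lemma 5.3.** For every $q$, conditions (2) and (3) have a common solution.

*Proof.* Take $\lambda=1$. Use the variables $p$ and $v_\theta(y,z)=p(y)b_\theta(y,z)$. They range over the finite-dimensional compact convex set defined by $|v_\theta(y,z)|\le p(y)/2$. Each constraint says that a continuous concave function of $(p,v)$ is non-negative, because $v^2/p$ is jointly convex (with $0/0=0$).

By compactness it suffices to satisfy finitely many constraints. By the minimax theorem it then suffices to satisfy each non-negative combination of them. The constraints are affine in $\nu$ and the model classes are convex. So a combination is described by a weight $\mu_0\ge0$ and a model $\nu^0\in\mathcal M(1)$ for (2), and by weights $\mu_\theta\ge0$ and models $\nu^\theta\in\mathcal M_x(2^k)$ for (3).

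*Choice of $p$.* Apply Lemma 5.2 to $g=f_{\nu^0}/22$. Fix $\theta=(x,k)$. Let $H_\theta(y)$ and $u_\theta(y)$ be the quantities of Lemma 5.1 for the laws $\nu^0_y$ and $\nu^\theta_y$. That lemma shows that $(f_{\nu^\theta}/22,2^k,x)$ is $n$-hidden from $(g,p)$, where $n\in[1,T]$ is given by
$$1/n=\langle p,u_\theta\rangle\le1/T+\langle p,H_\theta\rangle/2.$$
Consequently
$$\frac{\langle p,f_{\nu^\theta}\rangle-f_{\nu^\theta}(x)}{2^k}\le22W\Big(\frac{2L+6}{T}+3\langle p,H_\theta\rangle\Big)\le\Gamma\Big(\frac LT+\frac{\langle p,H_\theta\rangle}{8}\Big).\tag{6}$$

*Choice of $b$.* Let $P^\theta_y,P^0_y$ be the symbol laws. For given $\theta,y,z$, put $A=\mu_\theta P^\theta_y(z)$ and $D=\mu_0q_\theta P^0_y(z)$. The terms of the combination that involve $b$ are
$$\sum_yp(y)\sum_{\theta,z}\big[(A-D)b-Ab^2\big].$$
Choose $b=(A-D)/(2(A+D))$, and $b=0$ if $A+D=0$. Then
$$(A-D)b-Ab^2\ge\frac{(A-D)^2}{4(A+D)}\ge\frac{(\sqrt A-\sqrt D)^2}{4}.$$
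Let $r=\sum_z\sqrt{P^\theta_y(z)P^0_y(z)}=1-H_\theta(y)/2$. Then
$$\sum_z(\sqrt A-\sqrt D)^2=\mu_\theta-2r\sqrt{\mu_\theta\mu_0q_\theta}+\mu_0q_\theta\ge\mu_\theta(1-r^2)\ge\mu_\theta H_\theta(y)/2.$$
So the terms involving $b$ total at least $\sum_\theta\mu_\theta\langle p,H_\theta\rangle/8$. By (6), the combination is non-negative. ∎

### 5.4 Combining All Parts

*Proof of Theorem 4.1.* Suppose the environment has scale $\sigma'$ at exponent $\alpha'\le\alpha$, and set $\sigma=\sigma'T^{1/\alpha'-1/\alpha}$. The inequality $v\min\{v,U\}^{\alpha-1}\le v^{\alpha'}U^{\alpha-\alpha'}$ for $v\ge0$ shows that $\nu_t\in\mathcal M_{x^*}(\sigma)$ for all $t$. By (4),
$$\mathbb E|\ell_t|\le2\sigma,\qquad\mathbb E\max_t|\ell_t|\le\sigma U+T\sigma U^{1-\alpha}=2\sigma U.$$
Let $\lambda_t$ be the guess at the start of round $t$. It is predictable and non-decreasing, and $|\ell_t|\le T^2\lambda_{t+1}$. We split the rounds into three groups.

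*Rounds with $\lambda_t<\sigma/T^3$.* Every such round but the last has $|\ell_t|\le\sigma/T$. The agent's expected total loss in these rounds is therefore at most $\sigma+2\sigma U$. Since $f_t(x^*)\ge0$, the same bound holds for the regret.

*Rounds with $\sigma/T^3\le\lambda_t<2\sigma$.* These form at most $3L+1$ epochs. Condition on the start of one, with guess $\lambda$. Let $k\ge0$ be least with $2^k\lambda\ge\sigma$. Then $k\le3L$ and $2^k\lambda\le2\sigma$, and (3) applies in every round with $\theta=(x^*,k)$.

The account $V_\theta$ starts at $1/|\Theta|$ and ends the epoch below $2T$. Also $b-b^2\le\ln(1+b)$ for $|b|\le\frac12$. By optional stopping, the expected regret of the epoch is at most
$$2\sigma\Gamma\big(L+\ln(2T|\Theta|)\big).$$

*Rounds with $\lambda_t\ge2\sigma$.* These can occur in only two ways. The first is that some $|\ell_t|$ exceeds $\sigma T^2$, which has probability at most $2/T$. The second is that the total wealth exceeds $T$ in an epoch with $\lambda\in[\sigma,2\sigma)$.

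There is at most one such epoch. In it, (2) makes the total wealth a non-negative supermartingale started at $1$, so Ville's inequality bounds the probability by $1/T$. A round has regret at most $\sigma$, so this group contributes at most $3\sigma$.

Summing over the groups and using $U\le W$ completes the proof. ∎

If $\sigma$ is known, fix $\lambda=\sigma$, keep only $k=0$, use $W^\circ$ and the pattern **none**, and never restart. The total wealth is then a supermartingale throughout, so $\mathbb E\ln V_\theta\le0$. Condition (3) gives $\mathcal R_T\le528\sigma W^\circ(L+\ln K)$, which is the known-scale upper bound of Theorem 4.2.

## 6. The Matching Lower Bound

The next lemma holds for every sign pattern, and its proof does not need $X$ to be finite. Put $\Lambda=5+4\ln(8T)$.

**Lemma 6.1.** Suppose an algorithm ensures $\mathcal R_T\le\sigma B$ for all $\sigma$ and all stochastic environments satisfying Assumptions 3.1 and 3.3. Then for every $g\in F$ there is $p$ with the following property. Every triple $(f,\sigma,x)$ that is $T$-hidden from $(g,p)$, and in which $x$ minimizes $f$, satisfies
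$$T\big(\langle p,f\rangle-f(x)\big)\le\sigma\big(5\Lambda B+3T^{1/\alpha}\big).$$

*Proof.* Let $\omega$ be uniform on $(0,1)$, let $\eta=1/(8T)$, and let $G=4\max\{\omega,\eta\}^{-1/\alpha}$. Then
$$(\mathbb EG^\alpha)^{1/\alpha}=4(1+\ln(8T))^{1/\alpha}\le\Lambda-1.$$
In the *base* environment, arm $y$ has the non-negative loss $g(y)+G$. This environment has scale $\Lambda$. Let $p$ be the expected empirical distribution of the arms pulled in it.

Take a triple as in the statement and put $\delta=f-g$. Since $0\le f\le\sigma$, we have $\delta_-\le1$ and $|\delta|\le\sigma$. Define $a(y)\in[0,1]$ by
$$a(y)=\begin{cases}\max\{\eta,(|\delta(y)|/4)^\beta\}&\text{if }y\in S_x\text{ and }\delta(y)<0,\\ (|\delta(y)|/(4\sigma))^\beta&\text{otherwise.}\end{cases}$$
In the *alternative* environment, arm $y$ has loss
$$g(y)+G+\frac{\delta(y)}{a(y)}\mathbf 1[\omega\le a(y)],$$
where the last term is $0$ if $\delta(y)=0$. The mean of this loss is $f(y)+\mathbb EG$.

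In the first case of the definition of $a$, on the event $\omega\le a$ we have $|\delta|/a\le4a^{-1/\alpha}\le G$. The loss then lies between $0$ and the base loss. In the second case, the added term has $\alpha$-th moment at most $(4\sigma)^\alpha$. So the alternative has scale $\Lambda+4\sigma\le2\Lambda\sigma$. Its losses are non-negative on $S_x$, and $x$ is optimal. The regrets $R_0$ and $R_1$ in the base and the alternative are thus both at most $2\Lambda\sigma B$.

Run the algorithm in both environments with the same randomness, and let $x_t$ denote the arms of the base run. The runs agree on the event $E$ that $\omega_t>a(x_t)$ for all $t$. Since the triple is hidden,
$$\Pr(E^c)\le T\langle p,a\rangle\le\tfrac18+2\cdot4^{-\beta}\le\tfrac14.$$
Let $m=\min g-f(x)$. We have $T\langle p,|\delta|\rangle\le\sigma T^{1/\alpha}$, so
$$T\big(\langle p,f\rangle-f(x)\big)\le R_0+\sigma T^{1/\alpha}+Tm.$$
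If $m\le0$ we are done. Otherwise, use $f(y)-f(x)\ge\max\{0,\,m-|\delta(y)|\}$ to get
$$R_1\ge\mathbb E\Big[\mathbf 1_E\sum_t\big(f(x_t)-f(x)\big)\Big]\ge\tfrac34Tm-\sigma T^{1/\alpha}.$$
Combining the last two displays proves the lemma. ∎

*Proof of Theorem 4.2.* The upper bounds were proved in Section 5. If $S_x$ does not depend on $x$, replacing $x$ by a minimizer of $f$ keeps a triple hidden and does not decrease its value. Lemma 6.1 therefore gives $W\le5\Lambda B^{\rm sto}+4T^{1/\alpha}$.

For $W^\circ$, apply the same proof with $\sigma=1$ and the pattern **all**. Every environment used then has non-negative losses and scale $2\Lambda$. An algorithm that knows this scale can come arbitrarily close to regret $2\Lambda B^\circ$. Hence $W^\circ\le5\Lambda B^\circ+4T^{1/\alpha}$. ∎

## 7. Explicit Rates

The proofs for this section are in the appendices. We begin with a structural reason why adaptation can be free.

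**Theorem 7.1 (Min-closed classes).** If $F$ is closed under pointwise minima and the pattern is **all**, then $W\le(2L+6)W^\circ$. Consequently
$$B^{\rm adv}\le C\,(B^\circ+T^{1/\alpha})\log^3T\,\log(KT).$$

This covers unstructured arms, Lipschitz functions on any finite metric space, monotone functions on any finite partial order, and concave functions. Linear classes are in general not min-closed.

**Theorem 7.2 (Linear bandits).** Let $X\subset\mathbb R^d$, let $F$ consist of the affine functions $X\to[0,1]$, and take the pattern **best**. Put
$$B_K=\min\big\{K^{(1-1/\alpha)^2}\,T^{1/\alpha},\ T^{\alpha/(2\alpha-1)}\big\}.$$

1. For every $X$ with $K$ arms, $B^{\rm adv}\le Cd\,B_K\log^2T\,\log(KT)$.
2. For every $d\ge2$, some $X$ with at most $K$ arms has $B^{\rm sto}\ge cB_K/\log T$.

With known $\sigma$, the dependence on $K$ is logarithmic (Zhao et al., 2025). Under the assumption of Huang et al. and with unknown $\sigma$, linear structure only squares the exponent $1-1/\alpha$ of $K$.

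Next let $s>0$ and $r=\lceil s\rceil-1$. The Hölder class $\mathcal H^s$ consists of the functions $[0,1]^d\to[0,1]$ whose partial derivatives up to order $r$ are bounded by $1$, with those of order $r$ being $(s-r)$-Hölder with constant $1$. Put
$$\gamma=\frac{\rho s}{s+\rho d},\qquad\kappa=\gamma\Big(1+\frac{2}{\rho d}\Big).$$

**Theorem 7.3 (Smooth losses).** Let $X=[0,1]^d$ and $F=\mathcal H^s$. Up to powers of $\log T$ and constants depending on $d,s,\alpha$, the stochastic and adversarial minimax rates coincide. They equal:

1. $T^{1-\gamma}$ if $\sigma$ is known;
2. $T^{\max\{1-\gamma,\ 1/(1+\kappa)\}}$ if $\sigma$ is unknown and the pattern is **all**;
3. $T^{1/(1+\gamma)}$ if $\sigma$ is unknown and the pattern is **best** or **none**.

In particular, adaptation under the pattern **all** is free if and only if
$$\frac1s+\frac1{(\alpha-1)d}\ \ge\ \frac{\alpha-1}{2\alpha}.$$

The obstruction in case 2 is a narrow dip surrounded by a wide rim. The dip is too narrow to be sampled. The rim, which lets a smooth function have such a dip, is carried by rare large losses.

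For $s=d=1$, the rate in case 2 is $T^{\alpha/(2\alpha-1)}$. It cannot be attained without knowing $\alpha$.

**Proposition 7.4 (The exponent is needed).** Let $s=d=1$ and $\alpha<2$. There is $\varepsilon>0$ such that the following holds for all large $T$ and every algorithm. For some $\alpha'\in\{\alpha,2\}$, some stochastic environment with non-negative losses and scale $\sigma$ at exponent $\alpha'$ has
$$\mathcal R_T\ge\sigma T^{\alpha'/(2\alpha'-1)+\varepsilon}.$$

## 8. Conclusion

The one-sided modulus determines the cost of an unknown scale for every convex class, whenever the sign condition is imposed on a fixed set of arms. For the pattern **best** we proved a general upper bound, and matching lower bounds for linear and Hölder classes. A general lower bound for that pattern remains open.

Our guarantees are worst-case, and we make no claim about running time. Adding gap-dependent guarantees and describing the full trade-off between different exponents $\alpha$ are natural next problems.

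# Supplementary Materials: Proofs

We always write $\delta=f-g$ and $\Delta(y)=g(y)-\min g$. The auxiliary Lemmas E.1–E.3 are collected in Appendix E.

## A. Analysis of Min-Closed Classes (Theorem 7.1)

Let $w=W^\circ/T$. Given $g$, construct $p_1,\dots,p_L$ and $p$ as in Lemma 5.2 for $W^\circ$, so that (5) holds. Let $(f,\sigma,x)$ be $T$-hidden from $(g,p)$. We claim that
$$\min g-f(x)\le4\sigma w.$$

If $\sigma>T$ this is immediate, since $\sigma w\ge1$. Otherwise let $k\ge1$ be least with $2^k\ge\sigma$. Then $k\le L$ and $2^k\le2\sigma$. The function $f'=2^{-k}\min\{f,g\}$ lies in $F$, and
$$\|f'-2^{-k}g\|_{p_k}=2^{-k}\|\delta_-\|_{p_k}\le\|\delta_-\|_p\le T^{-\rho}.$$
So $(f',1,x)$ is $T$-hidden from $(2^{-k}g,p_k)$. Hence
$$2^{-k}\big(\min g-f(x)\big)\le\langle p_k,f'\rangle+T^{-\rho}-f'(x)\le2w,$$
which proves the claim.

Adding (5) and $\langle p,\delta\rangle\le\sigma w$ gives $\langle p,f\rangle-f(x)\le(2L+5)\sigma w$. Thus $W\le(2L+6)W^\circ$. The bound on $B^{\rm adv}$ follows from Theorem 4.2. ∎

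## B. Analysis of Linear Bandits (Theorem 7.2)

### B.1 Upper Bound

We apply Lemma E.1 with $B=B_K$, $a=4$ and $A=3(d+1)$. Let $Y=\{y:\Delta(y)\le4B/n\}$. Let $Z\subseteq Y$ be the at most $d+1$ nodes that Lemma E.2 gives for affine functions on $Y$. Let $p_n$ be the average of the uniform distributions on $Y$ and on $Z$.

For an $(n/2)$-hidden triple with $x\in Y$, we have both
$$\delta_-(x)\le2(K/n)^\rho\qquad\text{and}\qquad|\delta(x)|\le\sum_{z\in Z}|\delta(z)|\le3(d+1)\sigma n^{-\rho}.\tag{7}$$
It suffices to show that every $n\in[B,T]$ satisfies $(K/n)^\rho\le B/n$ or $n^{-\rho}\le B/T$.

If $B=T^{1/(1+\rho)}$, the second inequality always holds. If $B=K^{\rho^2}T^{1-\rho}$, the first holds for $n\le TK^{-\rho}$ and the second for $n\ge TK^{-\rho}$. So $W\le CdLB_K$, and Theorem 4.1 applies. ∎

The first bound in (7) uses no structure. With $p_n$ uniform on $Y$, it shows that for $F=[0,1]^X$, $K\le T$, and the patterns **best** and **all**,
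$$W^\circ\le W\le CL\,K^\rho T^{1/\alpha}.\tag{8}$$
Up to logarithms, this recovers the rate of `AdaTINF`.

### B.2 Lower Bound

Set
$$N=\min\{K-1,\lfloor(T/2)^{1/(1+\rho)}\rfloor\},\qquad n=TN^{-\rho}/2\ge N,\qquad v=(N/n)^\rho\le1.$$
Let $X\subset\mathbb R^2$ consist of the origin and $N$ distinct unit vectors with first coordinate at least $1/2$. Let $g(y)=v(1+y_1)/2$, and let $p$ be given by Lemma 6.1.

If $p(X\setminus\{0\})\ge n/T$, the triple $(g,1,0)$ has $T(\langle p,g\rangle-g(0))\ge vn/4$.

Otherwise some $x\neq0$ has $p(x)\le n/(NT)$. Let $f(y)=v(1-x^\top y)/2$, which lies in $F$ and is minimized at $x$. Here $\delta(0)=0$ and $|\delta|\le v$. So $(f,N^\rho,x)$ is $T$-hidden for the pattern **best**. Since $p(0)\ge1/2$,
$$T\big(\langle p,f\rangle-f(x)\big)/N^\rho\ge vn/2.$$

In both cases Lemma 6.1 gives $5\Lambda B^{\rm sto}+3T^{1/\alpha}\ge vn/4\ge cB_K$. This proves the claim when $B_K$ exceeds a large constant times $T^{1/\alpha}$.

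In the remaining case, use two arms. The first has constant loss $1$. The second has loss $0$ in one environment. In the other environment it has loss $4T$ with probability $1/(2T)$, and $0$ otherwise. Both environments have scale $4T^\rho$. With probability at least $1/2$, none of the $T$ potential draws is large. So one of the two regrets is at least $T/3$, and $B^{\rm sto}\ge T^{1/\alpha}/12$. ∎

## C. Analysis of Smooth Losses (Theorem 7.3)

In this appendix, constants and the symbols $\lesssim,\gtrsim,\asymp$ may depend on $d,s,\alpha$, and $T$ is large. We use the identities
$$1-\gamma d/s=\gamma\beta,\qquad\kappa=\gamma+2/d-2\gamma/s.\tag{9}$$

### C.1 Lower Bounds

We exhibit hidden triples and apply Lemma 6.1. Since $\gamma<\rho$, the additive term $T^{1/\alpha}$ is negligible. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ supported in the unit ball, with $\chi(0)=1$. Write $D(x_0,h)$ for the ball of radius $h$ around $x_0$.

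**The bound $T^{1-\gamma}$.** Take $g\equiv1/2$ and $h=T^{-\gamma/s}$. For any $p$, averaging gives a point $x_0$ with $p(D(x_0,h))\lesssim h^d$. Let $\delta(y)=-ch^s\chi((y-x_0)/h)$. For small $c$ we have $g+\delta\in\mathcal H^s$ and $\|\delta\|_p\le h^{s+\rho d}=T^{-\rho}$.

The triple $(g+\delta,1,x_0)$ is therefore hidden, and $\langle p,f\rangle-f(x_0)\gtrsim T^{-\gamma}$. As $\sigma=1$, this bound also holds when the scale is known.

**A common setup for the other two bounds.** Let $\Omega=\{y\in[0,1]^d:y_1\ge1/2\}$. Choose $g\in\mathcal H^s$ with $\min g=1/2$ that equals a constant in $(1/2,3/4]$ on $\Omega$. Given $n\in[1,T]$, put
$$h=n^{-\gamma/s}/8,\qquad h_0=n^{-1/d}/8\le h.$$
If $p(\Omega)\ge c_0n/T$, the triple with $f=g$ already gives a lower bound of order $n$.

Otherwise, draw $x_0$ uniformly from $[5/8,7/8]^d$. If $c_0$ is small enough, Markov's inequality and (9) give a point $x_0$ with
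$$p(\{x_0\})=0,\qquad p(D(x_0,h_0))\le\frac1{4T},\qquad p(D(x_0,h))\le\frac{n^{\gamma\beta}}{4T}\le\frac14.$$

**Pattern all.** Take $n=T^{1/(1+\kappa)}$ and
$$\delta(y)=\frac12\Big(\frac{|y-x_0|^2}{h_0^2}-1\Big)\chi\Big(\frac{y-x_0}{h}\Big).$$
Then $f=g+\delta\ge0$. The Hölder norm of $\delta$ is $\lesssim(h/h_0)^2h^{-s}\asymp n^\kappa$, so $f\in\sigma\mathcal H^s$ with $\sigma=Cn^\kappa$.

Since $|\delta|\le(h/h_0)^2=n^{\kappa-\gamma}$, we have $\|\delta\|_p\le n^\kappa T^{-\rho}$. The function $\delta_-\le1/2$ is supported in $D(x_0,h_0)$, so $\|\delta_-\|_p\le T^{-\rho}$. Thus $(f,\sigma,\arg\min f)$ is $T$-hidden.

Moreover $\min f\le1/4$ and $\langle p,f\rangle\ge3/8$. The resulting lower bound is of order $T/\sigma\asymp n$.

**Patterns best and none.** Take $n=T^{1/(1+\gamma)}$, $\delta(y)=-\frac12\chi((y-x_0)/h)$ and $\sigma=Cn^\gamma$. Then $f=g+\delta$ lies in $\sigma\mathcal H^s$, and $x_0$ minimizes it. The triple $(f,\sigma,x_0)$ is $T$-hidden because $\|\delta\|_p\le n^\gamma T^{-\rho}$ and $p(\{x_0\})=0$. Again $\langle p,f\rangle-f(x_0)\ge1/8$, so the lower bound is of order $T/\sigma\asymp n$.

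### C.2 Upper Bounds

**Cases 1 and 2 for $s\le2$.** Multilinear interpolation has non-negative weights and reproduces affine functions. So the minimum of any $f\in\sigma\mathcal H^s$ over a regular grid of mesh $h$, boundary included, exceeds its global minimum by $\mathcal O(\sigma h^s)$. Apply this to the average of the $f_t$, and treat the grid points as unstructured arms. By (8), the regret is $\tilde{\mathcal O}(\sigma h^{-\rho d}T^{1/\alpha}+\sigma Th^s)$. Taking $h\asymp T^{-\gamma/s}$ gives $\tilde{\mathcal O}(\sigma T^{1-\gamma})$.

In the remaining cases we run `AdaBet` on a grid of mesh $\asymp T^{-\max\{1,1/s\}}$, so that $\log K=\mathcal O(\log T)$. Rounding a point to this grid changes any member of $\sigma\mathcal H^s$ by $\mathcal O(\sigma/T)$. It therefore suffices to bound the modulus of the class restricted to the grid.

For $n\in[1,T]$, partition $[0,1]^d$ into closed cubes $Q$ of side $h=1/\lceil n^{\gamma/s}\rceil$, with centres $c_Q$. By (9),
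$$h^s\asymp(nh^d)^{-\rho}\asymp n^{-\gamma}.$$

**Case 3.** It suffices to treat the pattern **none**. Let $n=T^{1/(1+\gamma)}$. Let $Z$ collect, over all cubes, the nodes of Lemma E.2 for polynomials of degree at most $r$. Put mass $n/T$ uniformly on the rounded nodes, and the rest on a minimizer of $g$.

A $T$-hidden triple has $|\delta|\lesssim\sigma n^{-\gamma}$ on $Z$. By Taylor's theorem and Lemma E.2, the same bound holds on the whole cube. Hence $W\lesssim n+Tn^{-\gamma}\asymp n$.

**Case 2 for $s>2$.** Let $B=T^{\max\{1-\gamma,1/(1+\kappa)\}}$. We verify the hypothesis of Lemma E.1 with a constant $a$ chosen at the end. Fix $g$ and $n\in[B,T]$. Since $n^{1-\gamma}\le B$, we have $n^{-\gamma}\le B/n$. Put
$$N=n(B/n)^\beta\ \ge\ n^{\gamma d/s},\qquad m=\lceil hN^{1/d}\rceil\asymp hN^{1/d}.$$

*Step 1: local sublevel sets.* Let $P_Q$ be the Taylor polynomial of $g$ of degree $r$ at $c_Q$, so that $|g-P_Q|\le C_1h^s$ on $Q$. Define
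$$E_Q=\{y\in Q:\ P_Q(y)\le\min g+aB/n+C_1h^s\},$$
and discard the cubes where this set is empty. The set $E_Q$ contains every $x\in Q$ with $\Delta(x)\le aB/n$. On $E_Q$ we have $\Delta\le(a+2C_1)B/n$.

*Step 2: the design.* Lemma E.2 gives nodes $z_i\in E_Q$ and polynomials $\psi_i$ of degree at most $r$, with $|\psi_i|\le1$ on $E_Q$. Apply Lemma E.3 to the set
$$\big\{\big((y-c_Q)/h,\ \psi_1(y),\ \psi_2(y),\dots\big):\ y\in E_Q\big\}.$$
We obtain boundedly many maps $u\mapsto y(u)$ from $[0,1]^d$ to $E_Q$ whose images cover $E_Q$. Along each of them, $(y(u)-c_Q)/h$ and all the $\psi_i(y(u))$ have first and second derivatives bounded by $1$. The number of maps depends only on $d$ and $s$.

Let $Y$ collect the images of the grid $\{0,1/m,\dots,1\}^d$ under all these maps, over all cubes. Let $Z$ collect all the nodes. Then $|Y|\lesssim N$ and $|Z|\lesssim h^{-d}$. Let $p_n$ be the average of the uniform distributions on $Y$ and on $Z$, with each point rounded to the arm grid. By Step 1, $\langle p_n,\Delta\rangle\le(a+C)B/n$.

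*Step 3: hidden triples.* Let $(f,\sigma,x)$ be $(n/2)$-hidden from $(g,p_n)$, with $\Delta(x)\le aB/n$. Since $(N/n)^\rho=B/n$,
$$\delta_-\le C_2B/n+C\sigma/T\ \text{ on }Y,\qquad|\delta|\lesssim\sigma n^{-\gamma}\ \text{ on }Z.$$
Take a cube $Q$ containing $x$. Write $\delta=P+R$, where $P$ is the Taylor polynomial of $\delta$ of degree $r$ at $c_Q$. For $i\le2$, the derivatives of $R$ of order $i$ are $\mathcal O(\sigma h^{s-i})$ on $Q$. In particular $|P(z_i)|\lesssim\sigma n^{-\gamma}$ at the nodes of $Q$.

Along a map whose image contains $x$,
$$\delta(y(u))=\sum_iP(z_i)\,\psi_i(y(u))+R(y(u)).$$
By the chain rule, the second derivatives of this function of $u$ are $\mathcal O(\sigma n^{-\gamma})$. Multilinear interpolation in $u$, whose weights are non-negative, now gives
$$-\delta(x)\le C_2\frac Bn+C\sigma\Big(m^{-2}n^{-\gamma}+\frac1T\Big).\tag{10}$$
The constants in (10) do not depend on $a$.

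*Step 4: the error term.* We have $m^{-2}n^{-\gamma}\asymp n^{2\gamma/s-\gamma}N^{-2/d}$. The right side is a power function of $n$, so on $[B,T]$ it is largest at an endpoint. At $n=T$ it is at most $T^{-\gamma}\le B/T$. At $n=B$ we have $N=B$, and by (9) it equals $B^{-\kappa}\le B/T$.

Lemma E.1 therefore applies with $a=\max\{4,2C_2\}$ and a constant $A$. It gives $W\lesssim B\log T$.

**Case 1 for $s>2$.** Repeat Steps 1–3 with $B=T^{1-\gamma}$ and $\sigma=1$. The right side of (10) is at most $C_3B/n$, because $n^{-\gamma}\le B/n$. Lemma E.1 with $a=\max\{4,2C_3\}$ gives $W^\circ\lesssim T^{1-\gamma}\log T$.

**The phase boundary.** The inequality $1/(1+\kappa)\le1-\gamma$ is equivalent to $1/\gamma\ge1+\rho d/2$. Substituting $1/\gamma=1/\rho+d/s$ gives the condition in the theorem. ∎

## D. Necessity of Knowing the Exponent (Proposition 7.4)

The construction follows the lower bounds for unknown smoothness of Locatelli and Carpentier (2018). Let $N=\lceil T^{1/3-2\varepsilon}\rceil$ and $g(y)=1/2+y/4$. Given a mean function $f$, let arm $y$ have loss $N^2f(y)$ with probability $N^{-2}$, and loss $0$ otherwise. For $f=g$, this environment has scale $N^{2\rho}$ at exponent $\alpha$.

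Suppose that in this environment the algorithm pulls arms in $[1/2,1]$ at least $N^3/4$ times in expectation. Then $\mathcal R_T/\sigma\ge N^{3-2\rho}/32$. Since $0<\rho<1/2$, we have $1-2\rho/3>1/(1+\rho)$. So the claim holds at exponent $\alpha$ if $\varepsilon$ is small.

Otherwise, split $[1/2,1]$ into $N$ equal intervals. One of them, $I$, is pulled at most $N^2/4$ times in expectation. Let $f$ be $g$ minus a symmetric tent function of height $1/2$ on $I$. The new environment has non-negative losses and scale $3N$ at exponent $2$. Every arm outside $I$ has gap at least $1/4$ in it.

Couple the two runs. They differ with probability at most $1/4$. For large $T$, the first run pulls $I$ more than $T/2$ times with probability at most $1/2$. So the new environment has $\mathcal R_T\ge T/32$, and for large $T$,
$$\mathcal R_T/\sigma\ge T/(96N)\ge T^{2/3+\varepsilon}.\qquad\blacksquare$$

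## E. Auxiliary Lemmas

**Lemma E.1 (Layering).** Let $T^{1/\alpha}\le B\le T$ and $A\ge a\ge4$. Suppose that for every $g\in F$ and $n\in[B,T]$ there is a distribution $p_n$ with two properties:

- $\langle p_n,\Delta\rangle\le AB/n$;
- every triple that is $(n/2)$-hidden from $(g,p_n)$ and has $\Delta(x)\le aB/n$ satisfies $-\delta(x)\le aB/(2n)+A\sigma B/T$.

Then $W\le(L+3)AB$. If the hypothesis holds for the triples with $\sigma=1$, the conclusion holds for $W^\circ$.

*Proof.* Let $n_j=T2^{-j}$ for $j=0,\dots,J$, where $J\le L$ is the last index with $n_j\ge B$. Let $p$ mix the $p_{n_j}$ with weights proportional to $2^{-j}$. These weights lie in $[2^{-j-1},2^{-j}]$, so $\langle p,\Delta\rangle\le(L+1)AB/T$.

A triple that is $T$-hidden from $(g,p)$ is $(n_j/2)$-hidden from $(g,p_{n_j})$ for every $j$. Let $j$ be least with $\Delta(x)\le aB/n_j$. It exists because $n_J<2B$ and $\Delta\le1$. If $j\ge1$, then $\Delta(x)>aB/(2n_j)$. So for every value of $j$,
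$$-\Delta(x)-\delta(x)\le\frac{aB}{2T}+\frac{A\sigma B}{T}.$$
To conclude, use
$$\langle p,f\rangle-f(x)=\langle p,\Delta\rangle+\langle p,\delta\rangle-\Delta(x)-\delta(x)$$
together with $\langle p,\delta\rangle\le\sigma T^{-\rho}\le\sigma B/T$. ∎

The next lemma is the barycentric spanner argument (Awerbuch and Kleinberg, 2008).

**Lemma E.2 (Interpolation nodes).** Let $\mathcal V$ be a $k$-dimensional space of continuous functions on a compact set $E$. There are points $z_1,\dots,z_k\in E$ and functions $\psi_1,\dots,\psi_k\in\mathcal V$ with $|\psi_i|\le1$ on $E$, such that $P=\sum_iP(z_i)\psi_i$ on $E$ for every $P\in\mathcal V$.

*Proof.* Fix a basis $(v_j)$ of $\mathcal V$, and choose the nodes to maximize $|\det(v_j(z_i))|$. The maximum is positive. Let $\psi_i(y)$ be the determinant with $z_i$ replaced by $y$, divided by the original determinant. Maximality gives $|\psi_i|\le1$, and Cramer's rule gives the expansion. ∎

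**Lemma E.3 (Yomdin–Gromov; see Gromov, 1987, and Binyamini and Novikov, 2019).** Let $E\subseteq[-1,1]^k$ be a non-empty compact semialgebraic set of dimension at most $d$. Suppose it is defined by polynomial equations and inequalities whose degrees sum to at most $D$. Then $E$ is covered by the images of at most $C(k,d,D)$ maps $(0,1)^d\to E$ of class $C^2$, whose first and second partial derivatives are bounded by $1$.

These maps are Lipschitz, so they extend continuously to maps $[0,1]^d\to E$. Appendix C uses these extensions.
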